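\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{propos}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\train}{\mathrm{train}}
\newcommand{\test}{\mathrm{test}}

\begin{document}

\title{A Short Proof of the Universal Bound for Out-of-Distribution Unitary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Why are two numbers, the bias and the expressivity of an ensemble, enough to
carry a unitary-learning guarantee from one distribution of states to another?
Favre, Angrisani and Holmes proved that they are through a block analysis of a
moment matrix on a doubled Hilbert space. We prove their theorem in three
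displayed formulas, for arbitrary mixed-state ensembles and with the same
constants. The loss is a squared commutator norm, so the identity component of
the relative unitary can be discarded at the outset. The bias then enters
through a single covariance, which the Cauchy--Schwarz inequality bounds. The
same formula gives the refined and tight versions of the theorem and explains
why the bias plays no role on one qubit.
\end{abstract}

\maketitle

\section{Introduction}

A model of an unknown unitary is trained on states that one can prepare, and is
often used on states of a different kind. Out-of-distribution bounds say how much
its average error can grow in passing from the first ensemble to the second.

Such bounds were first obtained for ensembles with special structure. Caro
\emph{et al.}\ compared any two locally scrambled ensembles~\cite{caro}. In gate
certification, the process fidelity has been bounded using two mutually unbiased
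bases~\cite{hofmann}, symmetric POVMs~\cite{mayer}, and any pure-state ensemble
whose average is maximally mixed~\cite[Proposition~3]{zhu}. Favre, Angrisani and
Holmes recently proved a bound for arbitrary mixed-state ensembles, biased or
not~\cite[Theorem~1]{fah}. Their proof, which draws on Ref.~\cite{chen}, is the
only one we know. It vectorizes the problem, expands a moment matrix in the Pauli
basis and identifies its blocks. It then extends the risk to a pseudo-risk on unit
vectors, and analyzes the off-diagonal blocks through a family of auxiliary
matrices~\cite[Appendix~B]{fah}.

Here we give a proof that needs none of these constructions. We remove the
identity component of the relative unitary \emph{before} expanding the loss. This
costs nothing, because the loss depends only on a commutator, and it leaves no
blocks to analyze. Section~\ref{sec:general} contains the entire argument. The
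rest of the paper is not needed for it: we recover all four parts of the refined
theorem of Ref.~\cite{fah}, read off two bounds without additive error, and show
that the general bound is asymptotically attained.

Several ingredients have earlier sources. We keep from Ref.~\cite{fah} the plan of
comparing both risks with the process infidelity, and the use of Cauchy--Schwarz
together with $2t\sqrt{1-t^2}\le1$. Commutators underlie the criterion of Reich,
Gualdi and Koch for a set of states to identify a unitary~\cite{reich}, and their
squared norms are familiar from skew information~\cite{wigner,girolami}. Closest
to our method, Lin and Li use commutator forms of pure probe states, and shift a
unitary by multiples of the identity, in a sharpness argument for a comparison
with the Haar risk~\cite[Appendix~D]{lin}. We therefore do not claim the shift
itself as new. Our contribution is the covariance formula~\eqref{eq:cov} and the
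resulting proof of the bound in terms of bias and expressivity.

\section{Background}

Let $d=2^n$, and let $U$ and $V$ be the target and model unitaries on $n$ qubits.
For a distribution $\mathcal P$ over density matrices, the risk is
\begin{equation}
R_{\mathcal P}=\tfrac12\,\E_{\rho\sim\mathcal P}
\bigl\|U\rho U^\dagger-V\rho V^\dagger\bigr\|_2^2 ,
\end{equation}
where $\|X\|_2^2=\Tr(X^\dagger X)$. We write $R_\train$ and $R_\test$ for the risks
on the training and testing distributions, and label other quantities likewise.
The goal is to bound $R_\test$ in terms of $R_\train$, uniformly in $U$ and $V$.

\section{Preliminaries}

We first fix notation and recall the two parameters that appear in the theorem.

\paragraph*{Means and covariances.}
For $d\times d$ matrices, put
\begin{equation}
\av{X}=\frac{\Tr X}{d},\qquad
\Cov(X,Y)=\av{X^\dagger Y}-\av{X^\dagger}\av{Y},\qquad
\sigma(X)=\sqrt{\Cov(X,X)} .
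\end{equation}
The covariance is the normalized Hilbert--Schmidt inner product of the traceless
parts of $X$ and $Y$. Hence $\sigma$ is a seminorm with $\sigma(I)=0$ and
$\sigma(X^\dagger)=\sigma(X)$, and $|\Cov(X,Y)|\le\sigma(X)\sigma(Y)$.

\paragraph*{Bias.}
The average purity $\gamma\le1$ and the bias $\nu$ of $\mathcal P$ are the mean and
standard deviation of one Hermitian matrix:
\begin{equation}
G=d\,\E_{\rho\sim\mathcal P}[\rho^2],\qquad \gamma=\av{G},\qquad \nu=\sigma(G).
\end{equation}
Explicitly, $\nu^2=d\Tr[(\E[\rho^2])^2]-\gamma^2$, which is Eq.~(25) of
Ref.~\cite{fah}.

\paragraph*{Expressivity.}
Consider the quadratic form
\begin{equation}
S(X)=\E_{\rho\sim\mathcal P}\Tr(X^\dagger\rho X\rho).
\end{equation}
It is nonnegative because $X^\dagger\rho X$ and $\rho$ are positive semidefinite.
Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme values of
$S(X)/\av{X^\dagger X}$ over traceless $X\ne0$. The expressivity is
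$\eta=\gamma-\lambda_{\max}$.

This agrees with Ref.~\cite{fah}, where these eigenvalues are defined by
compressing $M=d\,\E[\rho\otimes\rho^{\mathsf T}]$ to the traceless subspace.
Indeed, $M$ is the matrix of the map $X\mapsto d\,\E[\rho X\rho]$, whose Rayleigh
quotient is $S(X)/\av{X^\dagger X}$.

\section{Unitary Learning}

We begin with the general bound and its proof, and then turn to refinements and
special cases.

\subsection{The general bound}\label{sec:general}

\begin{thm}[General guarantee; Theorem 1 of Ref.~\cite{fah}]\label{thm:main}
For any two distributions over mixed states with $\eta_\train>0$, and any
unitaries $U$ and $V$,
\begin{equation}\label{eq:main}
R_\test\le\frac{R_\train+\nu_\train}{\eta_\train}+\nu_\test .
\end{equation}
\end{thm}

\begin{proof}
Put $W=V^\dagger U$, $c=\av{W}$ and $A=W-cI$. Then $A$ is traceless, and we set
$\varepsilon=\av{A^\dagger A}=\sigma(W)^2=1-|c|^2$. Since $W$ is unitary,
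$A^\dagger A=AA^\dagger=(1+|c|^2)I-\bar cW-cW^\dagger$, and so
\begin{equation}\label{eq:sd}
\sigma(A^\dagger A)\le2|c|\,\sigma(W)\le|c|^2+\sigma(W)^2=1 .
\end{equation}
Multiplying $U\rho U^\dagger-V\rho V^\dagger$ by $V^\dagger$ on the left and $U$ on
the right preserves its norm and turns it into $W\rho-\rho W=A\rho-\rho A$.
Expanding the square and using $A^\dagger A=AA^\dagger$ gives, for every
distribution $\mathcal P$,
\begin{equation}\label{eq:cov}
R_{\mathcal P}
=\tfrac12\,\E\|A\rho-\rho A\|_2^2
=\av{GA^\dagger A}-S(A)
=\gamma\varepsilon-S(A)+\Cov(G,A^\dagger A).
\end{equation}
Here $0\le S(A)\le(\gamma-\eta)\varepsilon$ because $A$ is traceless. By
Cauchy--Schwarz and Eq.~\eqref{eq:sd}, the covariance has absolute value at most
$\nu$. As $\gamma\le1$, we obtain
\begin{equation}\label{eq:sandwich}
\eta\varepsilon-\nu\le R_{\mathcal P}\le\varepsilon+\nu .
\end{equation}
The number $\varepsilon$ does not depend on $\mathcal P$. The left inequality gives
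$\varepsilon\le(R_\train+\nu_\train)/\eta_\train$, and the right one gives
$R_\test\le\varepsilon+\nu_\test$.
\end{proof}

The quantity $\varepsilon$ is the process infidelity of $U$ and $V$. The positive
matrix $A^\dagger A$ describes how this error is spread over Hilbert space, and $G$
describes how the ensemble weights the space. The bias matters only to the extent
that the two are correlated.

\subsection{Refined and tight bounds}

In Ref.~\cite{fah}, Theorem~\ref{thm:main} is deduced from a four-part statement
that uses more information about the two ensembles. The same calculation proves
it in full, as we show in Appendix~\ref{app:refined}. We use the label $1$ for
testing and $2$ for training.

\begin{thm}[Refined guarantees; Theorem B.34 of Ref.~\cite{fah}]\label{thm:refined}
Let $\alpha,\alpha',\beta\ge0$. The following hold for any two distributions over
mixed states and any unitaries $U$ and $V$.
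\begin{enumerate}
\item Suppose that $S_1(X)-\alpha S_2(X)\ge\gamma_1-\alpha\gamma_2-\beta$ whenever
$\av{X^\dagger X}=1$. Then $R_1\le\alpha R_2+\beta$, with equality if
$X=V^\dagger U$ gives equality in the hypothesis.

\item Suppose that $\nu_1=\nu_2=0$, that $\eta_2>0$, and that the restrictions of
$S_1,S_2$ to traceless matrices have a common eigenbasis, with eigenvalues
$\lambda_{1,j},\lambda_{2,j}$. If
\[
\alpha\ge\frac{\gamma_1-\lambda_{1,j}-\beta}{\gamma_2-\lambda_{2,j}}
\quad\text{for all }j,
\]
then $R_1\le\alpha R_2+\beta$. Equality holds if $V^\dagger U$ is a common
eigenvector whose eigenvalues make this ratio equal to $\alpha$.

\item If $\eta_2>0$ and $\alpha\ge\alpha'\ge(\gamma_1-\lambda_{1,\min})/\eta_2$,
then $R_1\le\alpha R_2+\sigma(G_1-\alpha'G_2)$.

\item If $\eta_2>0$ and $\alpha\ge(\gamma_1-\lambda_{1,\min})/\eta_2$, then
$R_1\le\alpha(R_2+\nu_2)+\nu_1$.
\end{enumerate}
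\end{thm}

The mean of Ref.~\cite{fah} is $\mu=(G-\gamma I)/\sqrt d$, so the additive term in
part~3 equals their $\|\mu_1-\alpha'\mu_2\|_2$. Their tight
guarantee~\cite[Theorem~2]{fah} is part~2 for pure states, with $\beta=0$ and the
Pauli eigenbasis.

For the general bound, the estimates in our proof can all be nearly attained at
once. Appendix~\ref{app:sharp} gives an example.

\begin{propos}[Asymptotic tightness]\label{prop:sharp}
There is a sequence of pure-state ensembles and unitaries on $n$ qubits, with
$R_\train=0$ and $\nu_\test=0$, for which both sides of Eq.~\eqref{eq:main} tend to
$1/2$ as $n\to\infty$.
\end{propos}

\subsection{Single-qubit and weakly biased distributions}

Other estimates of the covariance give bounds with no additive term. Let
$\kappa=\|G-\gamma I\|_{\mathrm{op}}$, the bias measured in operator norm.

\begin{corol}[Multiplicative guarantees]\label{cor:mult}
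If $n=1$ and $\eta_\train>0$, then $R_\test\le R_\train/\eta_\train$. For any $n$, if
$\kappa_\train<\eta_\train$, then
\begin{equation}
R_\test\le\frac{\gamma_\test+\kappa_\test}{\eta_\train-\kappa_\train}\,R_\train .
\end{equation}
\end{corol}

\begin{proof}
For $n=1$, the traceless normal matrix $A$ has eigenvalues $\pm a$ for some $a$.
Thus $A^\dagger A$ is a multiple of $I$, the covariance in Eq.~\eqref{eq:cov}
vanishes, and $\eta\varepsilon\le R_{\mathcal P}\le\varepsilon$. For any $n$,
positivity of $A^\dagger A$ gives
$|\Cov(G,A^\dagger A)|=|\av{(G-\gamma I)A^\dagger A}|\le\kappa\varepsilon$. Hence
$(\eta-\kappa)\varepsilon\le R_{\mathcal P}\le(\gamma+\kappa)\varepsilon$. In both
cases, eliminate $\varepsilon$ as before.
\end{proof}

The first statement recovers the single-qubit guarantee
of Ref.~\cite[Corollary~3]{fah} without parametrizing the unitary.

\section{Discussion}

The original proof is also elementary, and the two arguments estimate the same
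quantities: our covariance is, up to sign, the off-diagonal term of
Ref.~\cite{fah}. The saving comes from the way the risk is extended beyond
unitaries. The pseudo-risk $\gamma\av{X^\dagger X}-S(X)$ used there can change when a
multiple of $I$ is added to $X$, if the ensemble is biased. The identity component
must therefore be tracked throughout. The form $\frac12\E\|X\rho-\rho X\|_2^2$
agrees with it on unitaries and ignores that component. With this choice,
Eqs.~\eqref{eq:sd}--\eqref{eq:sandwich} replace Lemmas B.28 and B.30--B.33 of
Ref.~\cite{fah} and the structural lemmas on which they rest. No tensor-product
structure is used, so the proof holds in every dimension $d\ge2$.

\section*{AI Statement}

This paper was written by an AI model. The proofs have not been machine-checked.

\appendix

\section{Refined bounds}\label{app:refined}

We keep the notation $W$, $A$ and $\varepsilon$ of Section~\ref{sec:general}, and
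prove the four parts of Theorem~\ref{thm:refined} in turn.

\begin{proof}[Proof of part 1]
Expanding $\frac12\E\|W\rho-\rho W\|_2^2$ gives $R_i=\gamma_i-S_i(W)$. The conclusion
is therefore the hypothesis at $X=W$, rearranged. This includes the case of
equality.
\end{proof}

\begin{proof}[Proof of part 2]
Choose the common eigenbasis $(B_j)$ with $\av{B_j^\dagger B_k}=\delta_{jk}$, and
write $A=\sum_ja_jB_j$. Then $\sum_j|a_j|^2=\varepsilon\le1$. Both covariances in
Eq.~\eqref{eq:cov} vanish, so
\begin{equation}
R_1-\alpha R_2=\sum_j|a_j|^2
\bigl[(\gamma_1-\lambda_{1,j})-\alpha(\gamma_2-\lambda_{2,j})\bigr].
\end{equation}
Since $\gamma_2-\lambda_{2,j}\ge\eta_2>0$, the hypothesis says that each bracket is
at most $\beta$. The sum is thus at most $\beta\varepsilon\le\beta$. In the stated
equality case $W$ is traceless, so $\varepsilon=1$, and every bracket with
$a_j\ne0$ equals $\beta$.
\end{proof}

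\begin{proof}[Proof of parts 3 and 4]
Apply Eq.~\eqref{eq:cov} to both distributions and subtract:
\begin{equation}
R_1-\alpha'R_2
\le(\gamma_1-\lambda_{1,\min}-\alpha'\eta_2)\,\varepsilon
+\Cov(G_1-\alpha'G_2,A^\dagger A)
\le\sigma(G_1-\alpha'G_2).
\end{equation}
The last step uses the hypothesis on $\alpha'$, Cauchy--Schwarz and
Eq.~\eqref{eq:sd}. Part~3 follows from $\alpha'R_2\le\alpha R_2$. For part~4, take
$\alpha'=\alpha$ and use $\sigma(G_1-\alpha G_2)\le\nu_1+\alpha\nu_2$.
\end{proof}

\section{Tightness of the general bound}\label{app:sharp}

We train on a subspace and hide a sign on its complement. The calculation uses
one standard fact: a Haar-random pure state $\rho$ on $\mathbb C^m$ satisfies
$\E[\rho^{\otimes2}]=(I+\mathrm{SWAP})/(m(m+1))$~\cite{mele}.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Write $d=m+r$ with $1\le r<m$, and let $P$ be a projector of rank $m$. Train on
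Haar-random pure states in the range of $P$. Then $G_\train=dP/m$, so the training
bias is $\nu=\sqrt{r/m}$, and
\begin{equation}\label{eq:haar}
S_\train(X)=\frac{|\Tr(PX)|^2+\|PXP\|_2^2}{m(m+1)} .
\end{equation}
Every traceless $X$ can be written as $a(P-\frac mdI)+Y$ with $\Tr Y=\Tr(PY)=0$.
In these terms,
\begin{equation}
S_\train(X)=|a|^2\frac{r^2}{d^2}+\frac{\|PYP\|_2^2}{m(m+1)},\qquad
\av{X^\dagger X}=|a|^2\frac{rm}{d^2}+\frac{\|Y\|_2^2}{d}.
\end{equation}
Since $d\le r(m+1)$, the ratio of these quantities is at most $r/m$, with equality
at $Y=0$. Hence $\eta_\train=1-\nu^2>0$.

Take $V=I$ and $U=2P-I$. Then $R_\train=0$ and
$\varepsilon=4rm/d^2=4\nu^2/(1+\nu^2)^2$. Test on Haar-random pure states in
$\mathbb C^d$, so that $\nu_\test=0$. Formula~\eqref{eq:haar} with $P=I$ and $m=d$
gives $S_\test(A)=\varepsilon/(d+1)$, and Eq.~\eqref{eq:cov} gives
$R_\test=d\varepsilon/(d+1)$. The two sides of Eq.~\eqref{eq:main} are therefore
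\begin{equation}
\frac{d}{d+1}\cdot\frac{4\nu^2}{(1+\nu^2)^2}
\qquad\text{and}\qquad
\frac{\nu}{1-\nu^2}.
\end{equation}
Choose $r$ so that $\nu\to\sqrt2-1$ as $n\to\infty$. Both expressions then tend to
$1/2$.
\end{proof}

\end{document}
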